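# Dominating the Density Bound on Graph Bandwidth in $O(nm)$ Time

Claude

*Autonomous unpublished manuscript*

**Abstract**

Caprara and Salazar-González showed that the density lower bound $\beta$ on the bandwidth of a graph is NP-hard to compute. They introduced a second bound $\gamma$, incomparable with $\beta$, which takes $O(nm)$ time on a connected graph with $n$ nodes and $m$ edges. We give a lower bound $\kappa$ that takes the same $O(nm)$ time and is never smaller than either $\beta$ or $\gamma$. On some graphs it equals the bandwidth while both earlier bounds are at most about half of it. Under the Orthogonal Vectors conjecture, no lower bound dominating $\beta$ or $\gamma$ can be found in $O(m^{2-\delta})$ time for a fixed $\delta>0$. A Monte Carlo algorithm nevertheless finds $\kappa$ within a factor $1+\varepsilon$, up to rounding, in $O(\varepsilon^{-2}m\log^3 n)$ expected time. For the density itself, we raise the approximation ratio from $1/2$ to $2/3$, again up to rounding. By a recent preprint on vertex cover, any larger constant is NP-hard to achieve. Finally, when the leftmost and rightmost nodes of the layout are fixed, we strengthen the relaxations of Caprara and Salazar-González, at a higher polynomial cost, so that their worst-case ratio falls from linear to polylogarithmic.

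**Key words:** bandwidth, lower bound, density, degeneracy, approximation algorithm, partial layout.

## 1 Introduction

In the *bandwidth* problem, the nodes of a graph are to be placed on a line so that the longest edge is as short as possible. Proving that a layout is optimal requires a lower bound, and on large sparse graphs this bound has to be cheap.

The classical choice is the *density* bound $\beta$ of Chvátal [6], which compares the size of a node set with its diameter. Feige [9] proved that it is always within a polylogarithmic factor of the bandwidth. It is, however, NP-hard to compute, as shown by Caprara and Salazar-González [5]. Two substitutes can be found in $O(nm)$ time. The bound $\alpha$ of Blum, Konjevod, Ravi and Vempala [3] lies between $\beta/2$ and $\beta$. The bound $\gamma$ of [5] sometimes exceeds $\beta$ and extends well to partial layouts, but it can miss the bandwidth by a factor of order $n$. Later work has developed branching methods [2, 14] and bounds from semidefinite programming [8, 17]. The latter are far more expensive, and we make no comparison with their values.

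In this paper we show that the hardness of $\beta$ need not cost anything in the quality of the bound. Our main result (Propositions 1 and 4) is a lower bound $\kappa$, computable in $O(nm)$ time, such that every connected graph $G$ of bandwidth $\phi(G)$ satisfies

$$\max\{\alpha(G),\beta(G),\gamma(G)\}\le\kappa(G)\le\phi(G).$$

The gain over the maximum on the left is at most a factor 2, and can be arbitrarily close to it. Under the Orthogonal Vectors conjecture, the exponent of the running time is optimal on sparse graphs. If randomization and a small relative error are allowed, near-linear time suffices. We also give a $2/3$-approximation for the unrounded density, and deduce from the vertex cover theorem of [16] that this ratio is optimal unless P = NP. Lastly, we extend $\kappa$ to layouts whose two ends are fixed, obtaining a bound that dominates relaxations (23) and (29) of [5] and has a polylogarithmic worst-case ratio.

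The method behind $\kappa$ is the repeated deletion of a node with few nodes near it. This idea goes back to graph degeneracy (Matula and Beck [15]), and Batagelj and Zaveršnik [1] developed it for general monotone functions. Bonchi, Khan and Severini [4] apply it to neighborhoods of one fixed radius, in order to bound the size of sets of small diameter, and Tatti [19] accelerates their decomposition by sampling. What we add is the application to bandwidth, and the treatment of all radii at once within the time bounds above. Other borrowed ideas are credited where they are used.

### Basic definitions and notation

Throughout, $G=(V,E)$ is connected and undirected, with $n\ge2$ nodes and $m$ edges. A *layout* is a bijection $\sigma:V\to\{1,\dots,n\}$, read from left to right. The *length* of an edge $(u,v)$ is $|\sigma_u-\sigma_v|$. The bandwidth of $\sigma$ is the largest length of an edge, and $\phi(G)$ is the smallest bandwidth of a layout. The letter $\phi$ alone denotes an integer trial value.

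We write $d(u,v)$ for the distance in $G$, and put $N_h(v):=\{u:d(u,v)\le h\}$. The *diameter* of $S\subseteq V$ is $d(S):=\max_{u,v\in S}d(u,v)$. Distances are measured in the whole graph, also when a subset is under consideration.

## 2 A Lower Bound Above the Density

We recall the three earlier bounds and then define the new one. The rest of the section determines how fast it can be computed.

### 2.1 The earlier bounds

The *density* of a set $S$ with $|S|\ge2$ is $(|S|-1)/d(S)$. Let $\beta^*(G)$ be the largest density of a set, so that the density bound is $\beta(G):=\lceil\beta^*(G)\rceil$. The other two bounds are

$$\alpha(G):=\max_{v\in V}\max_{h\ge1}\left\lceil\frac{|N_h(v)|-1}{2h}\right\rceil,\qquad \gamma(G):=\min_{v\in V}\max_{h\ge1}\left\lceil\frac{|N_h(v)|-1}{h}\right\rceil .$$

Since $N_h(v)$ has diameter at most $2h$, we have $\alpha(G)\le\beta(G)$.

### 2.2 The bound $\kappa(G)$

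For $v\in S\subseteq V$, define the *load* of $v$ in $S$ by

$$c(v,S):=\max_{h\ge1}\left\lceil\frac{|N_h(v)\cap S|-1}{h}\right\rceil .$$

The load is monotone: $c(v,T)\le c(v,S)$ whenever $v\in T\subseteq S$. The new bound is

$$\kappa(G):=\max_{\emptyset\ne S\subseteq V}\ \min_{v\in S}\ c(v,S). \tag{1}$$

**Proposition 1** *We have $\max\{\beta(G),\gamma(G)\}\le\kappa(G)\le\min\{\phi(G),2\alpha(G)\}$.*

**Proof.** The set $S=V$ contributes exactly $\gamma(G)$ to (1). If $|S|\ge2$, taking $h=d(S)$ gives $c(v,S)\ge\lceil(|S|-1)/d(S)\rceil$ for every $v\in S$. Hence $\kappa(G)\ge\beta(G)$.

Take a layout of bandwidth $\phi$ and a nonempty set $S$, and let $v$ be the leftmost node of $S$. The other nodes of $N_h(v)\cap S$ lie in the $h\phi$ positions following $v$. Therefore $c(v,S)\le\phi$, which proves $\kappa(G)\le\phi(G)$. Finally, $c(v,S)\le c(v,V)\le2\alpha(G)$. □

From $\alpha(G)\le\kappa(G)$ we obtain a growth estimate that will be needed twice:

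$$|N_h(v)|\le 2h\,\kappa(G)+1. \tag{2}$$

Proposition 1 leaves room for a factor 2 over the earlier bounds. This factor is asymptotically attained against all three simultaneously.

**Proposition 2** *For every $p\ge2$ there is a graph $G$ on $4p$ nodes with $\kappa(G)=\phi(G)=2p-2$, $\beta(G)\le p+1$ and $\gamma(G)\le2$.*

**Proof.** Remove a perfect matching from a complete graph on a set $K$ of $2p$ nodes. Attach a path $u_0u_1\dots u_{2p}$ that meets $K$ only in $u_{2p}$.

Every node of $K$ has $2p-2$ neighbors in $K$, so $\kappa(G)\ge2p-2$. Lay out $u_0,\dots,u_{2p}$ and then the rest of $K$, ending with the node of $K$ not adjacent to $u_{2p}$. This layout has bandwidth $2p-2$.

A clique has at most $p$ nodes. A set of diameter $h\ge2$ has at most $h+1$ nodes on the path and $2p-1$ other nodes, so its density is at most $1+(2p-1)/2$. Thus $\beta(G)\le p+1$. Finally, $|N_h(u_0)|-1$ equals $h$ for $h\le2p$ and is less than $2h$ afterwards, so $\gamma(G)\le2$. □

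The gain also occurs on real instances. For the matrix *can__161*, Table 3 of [5] reports $\alpha=12$, $\gamma=16$ and $\beta=\phi=18$, where the computation of $\beta$ took about two hours. By Proposition 1, $\kappa=18$ for this instance.

### 2.3 Computing $\kappa(G)$

Although (1) ranges over all subsets, the following procedure evaluates it.

```
procedure PEEL;
begin
    S := V; φ := 0;
    while S ≠ ∅ do
        if some v ∈ S has c(v,S) ≤ φ then S := S \ {v}
        else φ := φ + 1;
    return φ;
end.
```

One deletion can change $|N_h(v)\cap S|$ for $\Omega(n^2)$ pairs $(v,h)$, so we cannot afford to maintain all these numbers. It is enough to watch one radius per node. We state this device in a form that also serves the next subsection.

Suppose each node owns some nonempty lists of distinct nodes. Each prefix of a list has a *capacity*, which can be evaluated in constant time. A prefix is *overfull* if it contains more nodes of $S$ than its capacity. A node of $S$ is *light* if none of its lists has an overfull prefix.

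**Proposition 3** *Let the lists have total length $\Lambda$. If $S$ starts as $V$ and loses nodes one at a time, the set of light nodes can be maintained in $O(n+\Lambda)$ total time. Each simultaneous increase of the capacities adds time proportional to the number of lists.*

**Proof.** For each list, keep a pointer to the end of its shortest overfull prefix, together with the number of nodes of $S$ in that prefix. A list with no overfull prefix is *finished*. Each node stores the number of its unfinished lists, and all the places where it occurs in a list.

When $u$ is deleted, visit its occurrences in unfinished lists. If an occurrence is at or before the pointer, decrease the count. Then advance the pointer, updating the count, until the prefix is overfull or the list is finished. The pointers are initialized by the same advancing step, and after an increase of the capacities this step is applied to every list.

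A prefix that is not overfull never becomes overfull. Hence pointers only move forward, and each entry is handled a constant number of times, apart from one check per list at each increase. □

**Proposition 4** *Procedure PEEL returns $\kappa(G)$, and can be implemented in $O(nm)$ time and $O(n^2)$ space.*

**Proof.** The value $\phi$ increases only when $\min_{v\in S}c(v,S)>\phi$, so it never exceeds $\kappa(G)$. Conversely, let $T$ be any nonempty set, and let $v$ be its first node to be deleted. At that moment $T\subseteq S$, so $c(v,T)\le c(v,S)\le\phi$. Hence the final value is at least $\kappa(G)$.

For each $v$, use breadth-first search to list $V\setminus\{v\}$ by nondecreasing distance from $v$. This takes $O(nm)$ time in all. Give the prefix ending at $u$ the capacity $\phi\cdot d(u,v)$. This prefix is contained in $N_{d(u,v)}(v)$, and each set $N_h(v)\setminus\{v\}$ is a prefix of capacity at most $h\phi$. So $v$ is light exactly when $c(v,S)\le\phi$. There are $n$ lists, of total length less than $n^2$, and fewer than $n$ increases of $\phi$. By Proposition 3, the loop takes $O(n^2)$ time. □

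The first paragraph of the proof also gives the following characterization:

$$\kappa(G)\le\phi\iff\text{all nodes can be deleted in turn, each having load at most }\phi\text{ when deleted.} \tag{3}$$

### 2.4 Below quadratic time

We first show that the running time is unlikely to be improved by a polynomial factor on sparse graphs, even with a different bound. The *Orthogonal Vectors* problem asks whether two sets $A,B\subseteq\{0,1\}^D$, each of size $N$, contain vectors $a\in A$ and $b\in B$ with disjoint supports. The Orthogonal Vectors conjecture states that no algorithm solves it in $N^{2-\delta}D^{O(1)}$ time for a fixed $\delta>0$. It follows from the Strong Exponential Time Hypothesis [20]. Our reduction adapts the diameter construction of Roditty and Vassilevska Williams [18].

**Proposition 5** *Let $0<\delta\le1$. Suppose that a number $x$ with $\min\{\beta(G),\gamma(G)\}\le x\le\phi(G)$ can always be computed in $O(m^{2-\delta})$ time. Then Orthogonal Vectors can be solved in $O(N^{2-\delta}D^4)$ time.*

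**Proof.** Assume $N\ge2$. Append $(1,0)$ to the vectors of $A$ and $(0,1)$ to those of $B$. If necessary, append a zero to all vectors so that the dimension $r$ is even. Take a clique of $r$ *coordinate nodes*. For each vector add $r$ *copies*, each adjacent to the coordinates in the support of that vector. The graph is connected, $n=r(2N+1)$ is even, and $m=O(ND^2)$.

If there is no orthogonal pair, the diameter is at most 2. Then both $\beta(G)$ and $\gamma(G)$ are at least $\lceil(n-1)/2\rceil=n/2$.

Suppose instead that $a\in A$ and $b\in B$ are orthogonal. Put the copies of $a$ in the first $r$ positions and those of $b$ in the last $r$. Put the coordinates in the support of $a$ in positions $n/2,n/2-1,\dots$, and the other coordinates in positions $n/2+1,n/2+2,\dots$. Fill the remaining positions arbitrarily.

An edge at a copy of $a$ or $b$ stays within one half of the layout. Every other edge joins a position in $[n/2-r+1,\,n/2+r]$ to a position in $[r+1,\,n-r]$. In both cases the length is at most $n/2-1$. Thus an orthogonal pair exists if and only if $x<n/2$. □

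This obstacle disappears when a small error is allowed. We estimate the sizes of neighborhoods by sampling, as in [7, 19]. The additional point is that, by (2), one sample serves all radii between two consecutive powers of 2, and only a few searches from sampled nodes reach any given node.

**Proposition 6** *For $0<\varepsilon\le1$, a randomized algorithm with expected running time $O(\varepsilon^{-2}m\log^3n)$ returns an integer $x$ such that, with probability at least $1-n^{-4}$,*

$$x\le\kappa(G)\le\lceil(1+\varepsilon)x\rceil .$$

**Proof.** We describe a test for a trial value $\phi\ge1$. Put $t:=192\,\varepsilon^{-2}\ln n$. For each $j\ge0$ with $2^j<n$, form a set $X_j$ by taking each node independently with probability $p_j:=\min\{1,t/(2^j\phi)\}$. Call $v\in S$ light if

$$|(N_h(v)\cap S\cap X_j)\setminus\{v\}|\le(1+\varepsilon/2)\,p_jh\phi \tag{4}$$

for all $1\le h<n$, where $j=\lfloor\log_2h\rfloor$. Starting from $S=V$, delete light nodes as long as possible. The test accepts if $S$ becomes empty. Write $\mu:=p_jh\phi$, and note that $\mu\ge t$ unless $p_j=1$.

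Suppose $\kappa(G)\le\phi$. Before sampling, fix an order as in (3), and let $S_v$ consist of $v$ and all later nodes. For $S=S_v$, the left side of (4) is binomial with mean at most $\mu$. If $p_j=1$, then (4) holds. Otherwise, by Chernoff's bound, it fails with probability at most $e^{-\varepsilon^2\mu/12}\le n^{-16}$. So, with probability at least $1-n^{-14}$, every $v$ is light in $S_v$. In that event the first node of any nonempty set is light in that set, and the test accepts.

Suppose $\kappa(G)>\lceil(1+\varepsilon)\phi\rceil$. Before sampling, fix a set $T$ attaining (1). For each $v\in T$, fix a radius $h<n$ with $|N_h(v)\cap T|-1>(1+\varepsilon)h\phi$. For $S=T$ and this radius, the left side of (4) has mean $\mu'>(1+\varepsilon)\mu$, while the right side is at most $(1-\varepsilon/4)\mu'$. If $p_j=1$, then (4) fails. Otherwise it holds with probability at most $e^{-\varepsilon^2\mu'/32}\le n^{-6}$. So, with probability at least $1-n^{-5}$, no node is light in $T$. In that event no node of $T$ is ever deleted, and the test rejects.

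To implement the test, run a breadth-first search of depth $2^{j+1}-1$ from each node of each $X_j$. For each pair $(v,j)$, list the nodes $u\in X_j\setminus\{v\}$ whose search reached $v$. A single bucket sort orders all lists by distance. Give the prefix ending at $u$ the capacity

$$(1+\varepsilon/2)\,p_j\,\phi\,\max\{2^j,d(u,v)\}.$$

As in the proof of Proposition 4, these capacities express (4), so Proposition 3 applies. By (2), the expected number of searches from $X_j$ that reach a given node is at most $p_j2^{j+2}\kappa(G)\le4t\,\kappa(G)/\phi$. A search costs at most a constant times the sum of the degrees of the nodes it reaches. Hence the test takes $O(tm\log n)$ expected time whenever $\phi\ge\kappa(G)/4$. It always takes $O(nm\log n)$ time.

Now start with $y:=0$ and $x:=n-1$. While $x-y>1$, test $\phi:=\lceil(x+y)/2\rceil$ with fresh samples. Set $x:=\phi$ on acceptance and $y:=\phi$ on rejection. As long as no test has erred, $y<\kappa(G)\le\lceil(1+\varepsilon)x\rceil$, and so the next trial value satisfies $\phi\ge x/2\ge\kappa(G)/4$. There are at most $\lceil\log_2n\rceil\le n$ tests. An error therefore has probability at most $n^{-4}$, and its contribution to the expected time is negligible. At the end $x=y+1$, which gives the claim. □

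## 3 Approximating the Density Itself

The bound $\kappa(G)$ may exceed $\beta(G)$, so it does not supply a set of large density. For that task, the guarantee in [3, 5] is $1/2$. We improve it by adding the maximal matching argument familiar from vertex cover (see [10]).

**Proposition 7** *A set of density at least $\frac23\beta^*(G)$ can be found in $O(n^4)$ time. Its density, rounded up, is at least $(2\beta(G)-1)/3$.*

**Proof.** For each $v\in V$ and $1\le h<n$, let $U:=N_h(v)$. Choose greedily a maximal family of disjoint pairs in $U$, each consisting of two nodes at distance more than $h$. Let $T$ be the set of unpaired nodes of $U$. This takes $O(n^2)$ time, and gives $d(U)\le2h$ and no two nodes of $T$ at distance more than $h$. Return the densest of all the sets $U$ and $T$ having at least two nodes.

Let $S$ have density $\beta^*(G)$, and consider $v\in S$ and $h=d(S)$. Then $S\subseteq U$, and every chosen pair has a node outside $S$. So $|T|\ge|U|-2(|U|-|S|)=2|S|-|U|$, and

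$$2\cdot\frac{|U|-1}{2h}+\frac{|T|-1}{h}\ge\frac{2(|S|-1)}{h}=2\beta^*(G).$$

One of the two fractions on the left is at least $\frac23\beta^*(G)$. The corresponding set has at least two nodes, and its density is at least that fraction. If $x$ is the rounded density returned, then $3x\ge2\beta^*(G)>2\beta(G)-2$, whence $3x\ge2\beta(G)-1$. □

For the converse, let $\mathrm{vc}(H)$ be the size of a minimum vertex cover of a graph $H$ on $N$ nodes. We use the following theorem from the preprint [16]: *for every fixed integer $r\ge4$, it is NP-hard to distinguish $\mathrm{vc}(H)<(\frac12+\frac1r)N$ from $\mathrm{vc}(H)>(1-\frac1r)N$.* Khot and Regev [12] had earlier obtained this gap under the Unique Games Conjecture [11]. Only the next proposition depends on it.

**Proposition 8** *For every fixed $\theta\in(2/3,1]$, it is NP-hard to compute a number in $[\theta\beta(G),\beta(G)]$. The same holds for $\beta^*(G)$.*

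**Proof.** We apply the construction of [5, Proposition 2] to the complement of $H$: add $N$ new nodes, each adjacent to all other nodes. A largest clique of the resulting graph $G$ has density $2N-\mathrm{vc}(H)-1\ge N$. A set that is not a clique has density less than $N$. Hence

$$\beta(G)=\beta^*(G)=2N-\mathrm{vc}(H)-1 .$$

Choose $r$ with $\theta(\frac32-\frac1r)>1+\frac1r$. A number in the given interval is greater than $(1+\frac1r)N-1$ in the first case of the gap, and smaller than this value in the second. □

## 4 Bounding Partial Layouts

Let a partial layout $\tau$ fix a set $L$ in the first $k$ positions and a set $R$ in the last $q$ positions. One of these sets may be empty. We assume that $L\cup R$ and the set $F:=V\setminus(L\cup R)$ of *free* nodes are nonempty. An *extension* is a layout that agrees with $\tau$, and $\phi_\tau(G)$ is the smallest bandwidth of an extension. Let $\phi_0$ be the largest length of an edge between fixed nodes, or 1 if there is no such edge.

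### 4.1 Window relaxations

The relaxations of [5] assign to each free node $v$ a *window* $[f_v,\ell_v]$ of positions, depending on $\phi$. We need only three properties of the windows.

- **(W1)** Every extension $\sigma$ of bandwidth at most $\phi$ has $f_v\le\sigma_v\le\ell_v$.
- **(W2)** As $\phi$ increases, $f_v$ does not increase and $\ell_v$ does not decrease.
- **(W3)** We have $\ell_v\le\tau_u+\phi\,d(u,v)$ for $u\in L$, and $f_v\ge\tau_u-\phi\,d(u,v)$ for $u\in R$.

Let $z_\tau$ be the least $\phi\ge\phi_0$ for which some extension respects all windows. The widest windows allowed by (W3) give relaxation (23) of [5], with the trivial constraint $\phi\ge\phi_0$ added.

The bilevel relaxation (29) of [5] uses the *parents* of $v$, that is, its neighbors that are one step closer to $L$. With $\ell_u:=\tau_u$ for $u\in L$, it defines $\ell_v$ as the last position that $v$ can take when $v$ and its parents have distinct positions, and each parent $u$ is at a position at most $\ell_u$ and at most $\phi$ to the left of $v$. (We put $\ell_v:=0$ if there is no such position.) The values $f_v$ are defined symmetrically. If $L=\emptyset$ we put $\ell_v:=n$, and if $R=\emptyset$ we put $f_v:=1$.

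From now on we use the intersection of these two kinds of windows. It satisfies (W1)–(W3), and $z_\tau$ is at least the value of both relaxations. Given the distances, the methods of [5, Propositions 12 and 15] compute the windows and test a trial value in $O(n^2)$ time.

The ratio $\phi_\tau(G)/z_\tau$ can be of order $n$, as shown by the graph used in [5] for $\gamma$. Take a path $u_0\dots u_p$ that meets a clique of $p$ nodes only in $u_p$, and let $L=\{u_0\}$ and $R=\emptyset$. Each free node has a single parent, so for $\phi=2$ we get $\ell_v=\min\{n,1+2d(u_0,v)\}$. Ordering the nodes by distance from $u_0$ respects these windows. Thus $z_\tau\le2$, while $\phi_\tau(G)\ge p-1=n/2-1$.

### 4.2 Adding the loads

We impose the loads and the right ends of the windows on the same layout:

$$\begin{array}{ll}
\min\ \phi,&\\
\phi\ge\phi_0,\quad\sigma\text{ an extension of }\tau,&\\
\sigma_v\le\ell_v,& v\in F,\\
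c(v,\{u:\sigma_u\le\sigma_v\})\le\phi,\qquad& v\in V.
\end{array}\tag{5}$$

The mirror image of (5) uses the constraints $\sigma_v\ge f_v$ and the sets $\{u:\sigma_u\ge\sigma_v\}$. Let $\kappa_\tau(G)$ be the largest of $z_\tau$ and the values of these two problems. We solve (5) by filling the positions backwards, in the manner of Lawler's scheduling rule [13].

**Proposition 9** *We have $\max\{z_\tau,\kappa(G)\}\le\kappa_\tau(G)\le\phi_\tau(G)$. After $O(nm)$ preprocessing independent of $\tau$, the inequality $\kappa_\tau(G)\le\phi$ can be tested in $O(n^2)$ time, and $\kappa_\tau(G)$ can be computed in $O(n^2\log n)$ time.*

**Proof.** An extension of bandwidth $\phi$ is feasible for all three problems, by (W1) and the argument of Proposition 1. A feasible solution of (5), read from right to left, is a deletion order as in (3). This proves the inequalities.

To test (5) for a given $\phi\ge\phi_0$, start with $S=V$. At each step let $i:=|S|$. If position $i$ is fixed, the only *eligible* node is the one fixed there. Otherwise the eligible nodes are those $v\in S\cap F$ with $\ell_v\ge i$. Choose an eligible node $v$ with $c(v,S)\le\phi$, put it in position $i$, and delete it from $S$. If $S$ becomes empty, we have a feasible solution.

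Suppose the process stops at a nonempty set $S$, although a feasible $\sigma$ exists. If position $i$ is fixed, then $S$ is exactly the set of the first $i$ nodes of $\sigma$. The node fixed at $i$ then has load at most $\phi$, a contradiction. If position $i$ is free, then $S$ meets $F$ and avoids $R$. The rightmost node $v$ of $S$ in $\sigma$ is therefore free, and $\ell_v\ge\sigma_v\ge i$. By monotonicity, $c(v,S)\le\phi$. This is again a contradiction.

By Proposition 3, maintaining the nodes of load at most $\phi$ takes $O(n^2)$ time in all, and each choice takes $O(n)$ time. The mirror problem is treated in the same way. Feasibility is monotone in $\phi$ by (W2), so binary search applies. □

The first inequality can be strict, so (5) can discard subproblems that survive both the windows and the bound $\kappa(G)$. Let $a\ge2$. Take a node $u$, an independent set $A$ of $a$ nodes and a clique $K$ of $2a$ nodes. Join each node of $A$ to $u$ and to all of $K$, and let $L=\{u\}$ and $R=\emptyset$.

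Deleting the nodes in the order $u,A,K$ shows that $\kappa(G)\le2a$. For $\phi=2a$ we have $\ell_v=2a+1$ on $A$ and $\ell_v=n$ on $K$, so the same order shows that $z_\tau\le2a$. In (5), a last node from $A$ needs $1+\phi\ge n=3a+1$, and a last node from $K$ has load $3a-1$. As the order $u,A,K$ has bandwidth $3a-1$, we get $\kappa_\tau(G)=\phi_\tau(G)=3a-1$.

### 4.3 The worst-case ratio

Let $\rho(n)$ be the maximum of $\phi(H)/\beta(H)$ over connected graphs $H$ with between 2 and $n$ nodes. Feige [9] proved that $\rho(n)=O(\log^3n\sqrt{\log n\log\log n})$. We transfer this guarantee to partial layouts. The difficulty is that a good unrestricted layout may put the two prescribed ends close together. We overcome it by laying out many copies of the free part in series.

**Proposition 10** *For every partial layout $\tau$ as above,*

$$\phi_\tau(G)\le123\,\rho(16n^3)\,\kappa_\tau(G)=O\big(\log^3n\sqrt{\log n\log\log n}\,\big)\cdot\kappa_\tau(G).$$

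**Proof.** Put $\lambda:=\kappa_\tau(G)$ and $N:=|F|$. Let $a(v)$ and $b(v)$ be the distances from $v$ to the nearest nodes of $L$ and $R$, infinite if the set is empty. Since $\lambda\ge z_\tau$, some extension $\sigma$ respects the windows for $\phi=\lambda$. By (W3), every $v\in F$ has

$$\sigma_v-k\le\lambda\,a(v),\qquad n-q+1-\sigma_v\le\lambda\,b(v).$$

Consequently, at most $h\lambda$ free nodes have $a(v)\le h$, and at most $h\lambda$ have $b(v)\le h$. Adding the two inequalities gives $a(v)+b(v)\ge(N+1)/\lambda$.

Form a graph $H$ from the subgraph induced by $F$ as follows. Add a node $s$ adjacent to the free nodes with $a(v)=1$, and a node $t$ adjacent to those with $b(v)=1$. Join $s$ to $t$ by a path $P$ with $N$ new inner nodes. Then $H$ is connected and has $\nu:=2N+2\le2n$ nodes. Every path from $s$ to $t$ is either $P$ or has its inner nodes in $F$. So the distance from $s$ to $t$ is at least $(N+1)/\lambda=\nu/(2\lambda)$.

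Consider a ball of radius $h\ge1$ around a node $x$ of $H$. By (2), at most $2h\lambda+1$ of its nodes are reached by a path of length at most $h$ inside $F$. Every other free node $v$ in the ball is reached through $s$ or $t$, so it has $a(v)\le h$ or $b(v)\le h$. There are at most $2h\lambda$ such nodes. A node of $P$ in the ball is within $h$ steps along $P$ of $s$, $t$ or $x$, which allows at most $4h+3$ nodes. The ball therefore has at most $12h\lambda$ nodes.

Now take $M:=2\nu^2$ copies of $H$, and identify $t$ in each copy with $s$ in the next. The resulting graph $C$ has $M(\nu-1)+1\le16n^3$ nodes. A ball of radius $h$ in $C$ has at most $36h\lambda$ nodes in a copy containing its center and the two adjacent copies. On each side it meets at most $2h\lambda/\nu$ further copies, and these contribute at most $4h\lambda$ nodes in total. A set of diameter $h$ lies in a ball of radius $h$, so $\beta(C)\le40\lambda$. Thus an optimal layout $\pi$ of $C$ has bandwidth

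$$B\le40\,\rho(16n^3)\,\lambda .$$

Also $B<\nu$, since the copies can be laid out one after another.

Let $\Delta$ be the largest value of $|\pi_t-\pi_s|$ over all copies. The positions of all nodes of type $s$ or $t$ differ by at most $M\Delta$. Every node of $C$ is within $B(\nu-1)<\nu^2$ positions of one of them. Hence $M(\nu-1)<M\Delta+2\nu^2=M(\Delta+1)$, and so $\Delta\ge\nu-1$. Reversing $\pi$ if necessary, fix a copy with $\pi_t-\pi_s\ge\nu-1$, and discard the others.

We fold the two overhanging parts of this copy inwards. Put $g(v):=\pi_s+j$ if $v$ is the $j$-th node of the copy to the left of $s$, counting from $s$. Put $g(v):=\pi_t-j$ if $v$ is the $j$-th node to the right of $t$. For all other nodes put $g(v):=\pi_v$. All values of $g$ lie in $[\pi_s,\pi_t]$, and each is taken at most three times. Two nodes of the copy that are consecutive in the order $\pi$ differ in $g$ by no more than they differ in $\pi$. By the triangle inequality, $|g(u)-g(v)|\le B$ for every edge $(u,v)$ of $H$.

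Extend $\tau$ by placing the free nodes in nondecreasing order of $g$. Any $B+1$ consecutive values of $g$ are taken by at most $3B+3$ nodes, so an edge within $F$ has length at most $3B+2$. Consider an edge $(u,v)$ with $u\in L$ and $v\in F$. Since $v$ is adjacent to $s$, we have $g(v)\le\pi_s+B$, and $v$ receives a position at most $k+3B+3$. By (W3), $\tau_u\ge\sigma_v-\lambda\ge k+1-\lambda$. The edge therefore has length at most $3B+2+\lambda$. Edges between $F$ and $R$ are symmetric, and edges between fixed nodes have length at most $\phi_0\le\lambda$. We conclude that

$$\phi_\tau(G)\le3B+2+\lambda\le123\,\rho(16n^3)\,\lambda. \qquad\square$$

The proof uses only that $\lambda\ge\max\{z_\tau,\alpha(G)\}$, so this weaker quantity has the same guarantee. Any sharper estimate of $\rho$ carries over directly.

## 5 Conclusions

Applying the argument behind $\gamma$ to every subset of nodes gives a bound that dominates both $\gamma$ and the NP-hard density bound, and still takes only $O(nm)$ time. For the purpose of bounding the bandwidth, there is thus no need to compute the density.

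We have run no computational experiments. Testing a trial value for a partial layout takes $O(n^2)$ time, against $O(m+n\log n)$ for relaxation (29) of [5], and it remains to be seen when the additional pruning repays this cost. We also leave open the complexity of (5) when both ends of every window are imposed on the same layout.
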